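# Tight Rate-Distortion Bounds on Bayes Risk in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nokleby, Beirami and Calderbank showed that a posterior can be learned to $L_p$ tolerance $D$ only if the information in the training set reaches the rate-distortion function $R_p(D)$. We strengthen this necessary condition to one that is also sufficient. When a rate constraint is imposed on every feature of the parameter, the least feasible distortion is within a factor $2^{1/p}$ of the optimal Bayes risk, and equals it for $p=2$. This holds for every family, prior and sample size, at average and worst-case test points. We then evaluate the constraints without smoothness assumptions. For noisy labels, $n$ samples yield the same $L_p$ risk, up to constants, as a single observation of the posterior in Gaussian white noise at signal-to-noise ratio proportional to $n$. The same is true of minimax risk and of excess classification error. Finally, we show that the original condition can miss the sample complexity by a polynomial factor for each $p\ne2$, and by an arbitrarily large factor at worst-case test points.

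## I. Introduction

A supervised learner sees labeled examples from an unknown distribution and must estimate how labels depend on data points. The number of examples it needs is its *sample complexity*. PAC theory bounds this number for the least favorable distribution [2]. When a prior is available, one can ask for the average-case answer.

Nokleby, Beirami and Calderbank [1] approached this question through lossy compression. Their main result is that $L_p$ risk $D$ requires $I(Z^n;\theta)\ge R_p(D)$, where $R_p$ is bounded below by the entropy of the posterior on an *interpolation set*, less a penalty. For smooth families they evaluate $I(Z^n;\theta)$ by the Clarke–Barron expansion [3]. They also ask whether matching achievability bounds hold.

Later work gave information-theoretic upper bounds on excess risk [4], and rate-distortion lower bounds for smooth [5] and realizable [6] models. For general priors there are two-sided bounds on accumulated logarithmic loss [7], [8]. Other converses use $f$-divergences [9], finite-blocklength coding [10], or $L_p$ forms of the van Trees inequality [11], [12]. To our knowledge, none of these determines the risk under an arbitrary prior at a worst-case test point or for $p\neq2$.

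The obstacle is that $I(Z^n;\theta)$ counts every nat in the training set, including nats that do nothing to reduce the loss. We therefore keep a separate budget for each feature of $\theta$. Our main result is that a test channel which respects all of these budgets can be matched by an actual learning rule, up to a factor $2^{1/p}$.

Several ingredients come from earlier work. Comparing channels feature by feature is the *less noisy* order of Körner and Marton [13]. Its connection with $\chi^2$-divergence, which we use in both directions, is due to Makur and Polyanskiy [14], and the case $p=2$ of Theorem 1 is a short step from their result. Polyanskiy and Wu [15] used this order to compare noisy observations with erasures. Ordering experiments by the variances of unbiased estimators is classical [16]. Our Gaussian comparison uses the exponential vectors shared by Gaussian and Poisson spaces [17], and is related to Kunisky's comparison of low-degree likelihood ratios [18]. Reducing estimation to binary tests is in the spirit of Ziv and Zakai [19], and the factor two is that of Cover and Hart [20].

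The closest statistical results are the Le Cam equivalences between sampling and white noise [21]–[23]. These cover all bounded losses, but they are asymptotic and fail without enough smoothness [24]. Our comparison covers a smaller class of losses and loses constant factors. In return, it holds at every $n$, in any dimension, and with no smoothness.

Section II states the problem, and Section III gives the rate-distortion characterization. Section IV bounds the budgets by Gaussian channels and derives the sample complexity. Section V contains case studies, and Section VI concludes. Longer proofs are in the appendices.

**Notation:** Logarithms are natural, $I$ is mutual information, $h$ is differential entropy, and $[M]=\{1,\dots,M\}$. Throughout, $1\le p<\infty$ and $0/0=0$. We set
$$c_2=1,\qquad c_p=2^{1/p}\quad(p\ne2).$$

## II. Problem Statement

Let $\theta\in\Lambda$ have an arbitrary prior $q$. Given $\theta$, the training samples $Z_i=(X_i,Y_i)\in\mathcal X\times[M]$ and the test pair $(X,Y)$ are i.i.d. with law $P_\theta$. The spaces are standard Borel, and $P_\theta$ has a jointly measurable density $p(x,y|\theta)$ with respect to a $\sigma$-finite measure. The posterior, or regression function, is $W(y|x)=p(y|x,\theta)$.

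An *observation* is any random element generated from $\theta$ by a Markov kernel. A *rule* turns an observation, possibly with independent randomization, into a jointly measurable estimate $\hat W(y|x)\in[0,1]$. We do not require $\hat W(\cdot|x)$ to sum to one. Projecting onto the simplex at most doubles the risks below, and costs nothing if $p=2$ or $M=2$.

**Definition 1.** As in [1], the *$\mathcal X'$-Bayes risk*, for $\mathcal X'\subset\mathcal X$, and the *Bayes risk* are
$$\mathcal L_p^{\mathcal X'}=\sup_{x\in\mathcal X'}\Big(E\sum_y|W(y|x)-\hat W(y|x)|^p\Big)^{1/p},\qquad \mathcal L_p=\Big(E\sum_y|W(y|X)-\hat W(y|X)|^p\Big)^{1/p}.$$

Unless stated otherwise, "risk" means either criterion, used consistently. Let $L_p(n)$ be the infimum of the risk over rules based on $Z^n$, and let $n_p(D)=\min\{n:L_p(n)\le D\}$.

A *test channel* produces $\hat W$ directly from $\theta$. The rate-distortion function $R_p(D)$ is the infimum of $I(W;\hat W)$ over test channels of risk at most $D$. The main result of [1] is that risk $D$ can be attained from $Z^n$ only if
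$$I(Z^n;\theta)\ge R_p(D).\tag{1}$$
For the $\mathcal X'$ criterion, the accompanying bound is
$$R_p(D)\ge h(W(S))-|S|(M-1)(\log D+C_p),\tag{2}$$
where $C_p=\log(2\Gamma(1+1/p))+\frac1p\log\frac{pe}{M-1}$. Here $W(S)$ lists $W(y|x)$ for $x\in S$ and $y<M$. The finite set $S\subset\mathcal X'$ is an interpolation set, meaning that $h(W(S))$ is finite. For the average criterion, [1] averages (2) over a family of such sets.

## III. Main Results

Condition (1) comes from applying the data-processing inequality to $\theta$ as a whole. The same inequality applies to each part of $\theta$.

**Definition 2.** A *feature pair* $(U,V)$ is a pair of finite-valued random variables drawn from $\theta$ by a Markov kernel, conditionally independently of all observations given $\theta$.

For example, $V$ may be a quantized version of $W(S)$, and $U$ may be side information.

**Definition 3.** A test channel is *$n$-admissible* if
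$$I(V;\hat W\mid U)\le I(V;Z^n\mid U)\quad\text{for every feature pair }(U,V).\tag{3}$$
The *distortion-rate function* $D_p(n)$ is the infimum of the risk over $n$-admissible test channels.

An admissible channel may inspect $\theta$ freely, and it need not be possible to simulate it from the samples. Only its rates are restricted.

**Theorem 1.** *For every family, prior, $n$ and $p$, and for both criteria,*
$$D_p(n)\le L_p(n)\le c_p\,D_p(n).$$
*The conclusion remains true if (3) is imposed only on features that depend on $\theta$ through $W(y|x)$ and $p(x|\theta)$ at a single pair $(x,y)$.*

The proof is in Appendix A. The lower bound contains the converse of [1]. Indeed, take $U$ constant and let $V$ range over finite quantizations of $\theta$. Then (3) gives $I(W;\hat W)\le I(\theta;\hat W)\le I(\theta;Z^n)$, so $D_p(n)<D$ implies (1).

The upper bound is the matching achievability statement. It requires no finite interpolation dimension, prior density, Fisher information or label noise. Section V shows that the improvement over (1) can be arbitrarily large, and that $c_1=2$ is best possible.

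## IV. Sample Complexity Bounds

Theorem 1 expresses the risk through the budgets $I(V;Z^n|U)$, which are hard to compute directly. We now compare all of them at once with those of an additive Gaussian channel.

### A. Bounds on $I(V;Z^n|U)$

Choose a reference distribution $P_0$ such that $r_\theta=dP_\theta/dP_0\in L_2(P_0)$ for every $\theta$. Let $H$ be a closed subspace of the mean-zero functions in $L_2(P_0)$ that contains every $r_\theta-1$. Let $\Pi$ be the orthogonal projection onto $H$, and let $(e_j)$ be an orthonormal basis of $H$.

**Definition 4.** The *Gaussian observation* at signal-to-noise ratio $s$ is
$$G_s=\big(\langle e_j,r_\theta\rangle+\xi_j/\sqrt s\big)_j,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1).$$
Let $\mathcal G_p(s)$ be the infimum of the risk over rules based on $G_s$.

The comparison involves constants $a,b>0$ such that, for every $\theta$,
$$\operatorname{Var}_\theta g(Z)\ge a\|\Pi g\|^2\quad\text{for all bounded }g,\tag{4}$$
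$$E_\theta\,u(Z)^2\le b\|u\|^2\quad\text{for all }u\in H.\tag{5}$$
These hold in the following settings.

* **Bounded density ratios.** If $a\le r_\theta\le b$, both hold, since $\operatorname{Var}_\theta g=\min_c\int(g-c)^2r_\theta\,dP_0$. The law of $X$ may depend on $\theta$.
* **A fixed law $P_X$.** Take $P_0=P_X\times\text{uniform}$, so that $r_\theta=MW$. Then (5) always holds with $b=M$. If $W\ge\eta$, then (4) holds with $a=M\eta$.
* **A fixed law $P_X$ and labels $\pm1$.** Write $r_\theta=1+y\,m_\theta(x)$, where $m_\theta=2W(1|\cdot)-1$, and take $H=\{y\,v(x):v\in L_2(P_X)\}$. Then $G_s$ is $m_\theta$ in white noise on $L_2(P_X)$, and $b=1$. If $W\ge\eta$, conditioning on $X$ gives (4) with $a=4\eta(1-\eta)$.

**Definition 5.** An observation $O$ *dominates* $O'$, written $O\succeq O'$, if to each bounded statistic $g(O')$ one can assign a possibly randomized statistic $f(O)$ with
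$$E_\theta f=E_\theta g,\qquad E_\theta f^2\le E_\theta g^2\qquad\text{for all }\theta.\tag{6}$$
The assignment must be linear up to null sets, and must take uniformly bounded, jointly measurable families to jointly measurable families.

**Theorem 2.** *Under (4), $G_{n/a}\succeq Z^n$. Under (5), $Z^N\succeq G_{\lambda/b}$, where $N$ is an independent Poisson variable of mean $\lambda$.*

The proof is in Appendix B. The next lemma, proved in Appendix D, gives the consequences of domination.

**Lemma 3.** *Suppose that $O\succeq O'$.*

1. *For any two priors, the relative entropy between the induced laws of $O'$ is at most that between the induced laws of $O$. In particular, $I(V;O'|U)\le I(V;O|U)$ for every feature pair.*
2. *For every rule $\hat W'$ based on $O'$ there is a rule $\hat W$ based on $O$ such that, for all $\theta,x,y,p$,*
$$E_\theta|\hat W(y|x)-W(y|x)|^p\le2E_\theta|\hat W'(y|x)-W(y|x)|^p.$$
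*For $p=2$ there is a rule achieving the factor $1$.*
3. *For every choice among $k$ actions based on $O'$, there is one based on $O$ that takes each action with at most $k$ times the probability, under every $\theta$.*

**Corollary 4.** *Under (4) and (5), respectively,*
$$I(V;Z^n|U)\le I(V;G_{n/a}|U),\qquad I(V;G_{\lambda/b}|U)\le I(V;Z^N|U).$$
*In particular, under (4), $\mathcal X'$-Bayes risk $D$ requires, for every interpolation set $S\subset\mathcal X'$,*
$$I(W(S);G_{n/a})\ge I(W(S);Z^n)\ge h(W(S))-|S|(M-1)(\log D+C_p).$$

*Proof.* The first claim combines Theorem 2 and Lemma 3. It extends to $V=W(S)$ by quantization. Finally, $I(W(S);Z^n)\ge h(W(S))-h(W(S)-\hat W(S))$. The last entropy is at most $|S|(M-1)(\log D+C_p)$ by the maximum-entropy bound in [1, Appendix A]. ∎

This has the form of (1)–(2), but it counts only information about $W(S)$, and it needs no asymptotic expansion.

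For the family of all binary posteriors with $W\ge\eta$, where $0<\eta<1/2$, both signal-to-noise ratios in Theorem 2 are optimal. Take constant functions $m$ and $m+\Delta$. As $\Delta\to0$, their relative entropy is asymptotic to $\Delta^2/(2(1-m^2))$ per sample, whereas for $G_s$ it is $s\Delta^2/2$. Applying Lemma 3 at $m=1-2\eta$ and at $m=0$ gives the claim.

### B. Sample Complexity Bounds

Let $L_c(n)$ and $\mathcal G_c(s)$ be the least expected excess misclassification probabilities over the MAP classifier, given $Z^n$ and $G_s$ respectively.

**Theorem 5.** *For every prior, $n\ge1$ and $p$, and for both criteria,*
$$c_p^{-1}\,\mathcal G_p(n/a)\le L_p(n)\le2^{1/p}c_p\,\mathcal G_p(n/b).\tag{7}$$
*Moreover,*
$$M^{-1}\mathcal G_c(n/a)\le L_c(n)\le2M\,\mathcal G_c(n/b).$$
*The lower bounds require only (4), and the upper bounds only (5). All four hold also for minimax risks, in which a supremum over $\theta$ replaces the prior average.*

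*Proof.* The lower bounds follow from $G_{n/a}\succeq Z^n$ and Lemma 3. For classification, apply part 3 of the lemma at each $x$, where label $y$ has the nonnegative cost $\max_{y'}W(y'|x)-W(y|x)$.

For the upper bounds, Lemma 3 converts a rule for $G_{\lambda/b}$ into one for $Z^N$. Given $Z^n$, draw $N$ conditionally on $N\le n$ and run this rule on the first $N$ samples. The expectation of any nonnegative loss grows by at most the factor $1/\Pr(N\le n)$. Hence
$$L_p(n)\le c_p\Pr(N\le n)^{-1/p}\,\mathcal G_p(\lambda/b),\tag{8}$$
and similarly for $L_c$. For $\lambda=n$ we have $\Pr(N\le n)\ge1/2$ [25]. Every comparison holds separately for each $\theta$, which proves the minimax statement. ∎

With $s_p(D)=\inf\{s:\mathcal G_p(s)\le D\}$, inequality (7) yields
$$a\,s_p(2D)\le n_p(D)\le b\,s_p(D/4)+1.$$
The constants do not depend on the prior or on any dimension.

For $p=2$ the comparison becomes exact as the signal weakens. If $|r_\theta-1|\le\delta<1$, then (7) and (8) with $\lambda=n-n^{2/3}$ give
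$$\mathcal G_2\Big(\frac n{1-\delta}\Big)\le L_2(n)\le(1+o(1))\,\mathcal G_2\Big(\frac{n-n^{2/3}}{1+\delta}\Big),$$
where the $o(1)$ term depends only on $n$.

### C. Achievability

The rule behind the upper bound is built in three steps. A Gaussian rule is first written as a family of threshold tests. Each test is then replaced by a statistic of the samples having the same mean and no larger variance. Finally, these statistics are rounded into $[0,1]$ and integrated over the threshold. The conversion does not use the prior, and for fixed $P_X$ it needs no label noise. We make no claim about its computational cost.

The comparison has two limits. First, its lower bound needs a condition such as (4). Distinguishing $W(1|\cdot)\equiv0$ from $W(1|\cdot)\equiv\delta$ takes order $1/\delta$ samples, but signal-to-noise ratio of order $1/\delta^2$.

Second, it cannot be upgraded to a simulation of $G_s$ from $Cs$ samples, for any constant $C$. Take $d$ equally likely points with independent uniform signs $m_\theta(i)=\pm1/2$, and let $s=\rho d$ with $\rho$ small. From $G_s$ one guesses a fraction $1/2+\Theta(\sqrt\rho)$ of the signs correctly on average. The samples visit at most $C\rho d$ points, so they achieve at most $1/2+C\rho/2$.

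## V. Case Studies

### A. Random Series Classifier

In general $\mathcal G_p$ has no closed form. However, white noise acts independently on the coordinates of any orthonormal basis, which sampling does not. Let the labels be $\pm1$, let $P_X$ be fixed, and let
$$m_\theta(x)=\sum_j\theta_jv_j(x),$$
where the $v_j$ are orthonormal in $L_2(P_X)$. The coefficients are independent, with $|\theta_j|\le\gamma_j$ and $\sum_j\gamma_j|v_j(x)|\le1-2\eta$ for all $x$. Their laws are otherwise arbitrary, and there may be infinitely many of them. Put $a=4\eta(1-\eta)$ and
$$\zeta_j(s)=\theta_j-E[\theta_j\mid\theta_j+\xi_j/\sqrt s],\qquad \Delta_p(s)=\sup_{x\in\mathcal X'}\Big(E\Big|\sum_jv_j(x)\zeta_j(s)\Big|^p\Big)^{1/p}.$$

**Theorem 6.** *For the $\mathcal X'$ criterion, $\frac14\Delta_p(n/a)\le L_p(n)\le4\Delta_p(n)$. For $p=2$, with $\mathrm{mmse}_j(s)=E\zeta_j(s)^2$,*
$$\frac12\sup_{x\in\mathcal X'}\sum_jv_j(x)^2\,\mathrm{mmse}_j(n/a)\le L_2(n)^2\le\sup_{x\in\mathcal X'}\sum_jv_j(x)^2\,\mathrm{mmse}_j(n).$$

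*Proof.* By independence, $m_\theta(x)-E[m_\theta(x)|G_s]=\sum_jv_j(x)\zeta_j(s)$, a sum of independent centered terms. For any estimate $\hat T$ of a variable $T$, Jensen's inequality gives
$$\|T-E[T|G_s]\|_p\le\|T-\hat T\|_p+\|E[T-\hat T|G_s]\|_p\le2\|T-\hat T\|_p.$$
Since $W(\pm1|x)=(1\pm m_\theta(x))/2$, it follows that
$$2^{1/p-2}\Delta_p(s)\le\mathcal G_p(s)\le2^{1/p-1}\Delta_p(s),$$
with equality on the right for $p=2$. Now apply (7). ∎

The worst-case risk is thus reduced to scalar problems. This includes finitely many discrete coefficients, for which no nonempty interpolation set exists.

### B. Classifier with a Hidden Bit

The next result measures the gap between (1) and the new bounds. Its constants depend only on $p$.

**Theorem 7.** *There are binary problems with $1/4\le W\le3/4$ having the following properties.*

1. *For the average criterion, $p\ne2$ and each small $D$, condition (1) holds at some $n=O(D^{-\min(p,2)})$, whereas $n_p(D)=\Theta(D^{-\max(p,2)})$.*
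2. *For $\mathcal X'=\mathcal X$, any $p$ and a fixed $D$, condition (1) holds at some $n=O(1)$, whereas $n_p(D)$ is as large as desired.*

*In both cases the lower bound on $n_p(D)$ follows from Theorem 5.*

*Furthermore, for each small $\varepsilon>0$, the problems can be chosen to have companions whose rate-distortion functions satisfy $R_p(t)\le\tilde R_p(t)\le R_p(t/(1+\varepsilon))$ for all $t$. The companions have sample complexities $O(\varepsilon^{-2}D^{-\min(p,2)})$ and $O(\varepsilon^{-2})$, respectively.*

The proof is in Appendix C. The gap occurs with the exact values of $R_p(D)$ and $I(Z^n;\theta)$, so no sharpening of (2) can close it. The companions show that nearly identical rate-distortion functions are compatible with very different sample complexities.

### C. Zero-error Classification with Erasures

Let $\theta$ be a uniform sign, let $\mathcal X=\{1,2\}$, and let $\Pr(X=2)=\epsilon=4\delta(1-\delta)$ with $\delta<1/2$. At $x=1$ the label equals $\theta$, and at $x=2$ it is a fair coin. One sample is then an erasure channel, and the average risk is $L_1(1)=(1-\epsilon)\epsilon$.

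Consider the test channel that outputs a sign $g$, equal to $\theta$ with probability $1-\delta$, and reports the corresponding posterior. Let $f=Y_1/(1-2\delta)$ if $X_1=1$, and $f=0$ otherwise. Under each $\theta$, $f$ and $g$ have the same mean and second moment. Every function of $g$ is affine, so $Z_1\succeq g$. This is the familiar comparison of erasure and symmetric channels.

By Lemma 3 the test channel is 1-admissible, and its risk is $2\delta(1-\epsilon)$. Hence $L_1(1)/D_1(1)\ge2(1-\delta)$, so the constant $c_1=2$ in Theorem 1 cannot be lowered.

## VI. Conclusion

Imposing the rate constraint feature by feature turns the converse of [1] into a characterization of the $L_p$ Bayes risk, up to a factor $2^{1/p}$, for every model and prior. For noisy labels, the training set can also be replaced by a Gaussian observation of the posterior, at the cost of constant factors.

It remains to find an equally simple reference channel for general zero-error families, where Theorem 1 applies but the Gaussian lower bound does not. The best constants $c_p$ for $p\notin\{1,2\}$ are also open.

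## Appendix A: Proof of Theorem 1

We need two lemmas. The first builds an estimate out of threshold tests, which need not be consistent with each other.

**Lemma 8.** *Let $T\in[0,1]$, let $t\mapsto\phi_t\in[0,1]$ be measurable, and let $\hat T=\int_0^1\phi_t\,dt$. Then*
$$|\hat T-T|^p\le\int_0^1p|t-T|^{p-1}\big[(1-\phi_t)1\{t<T\}+\phi_t1\{t>T\}\big]dt.$$
*Equality holds when $\phi_t=1\{t<\hat T\}$.*

*Proof.* We have $\hat T-T=F_+-F_-$, where $F_+=\int_T^1\phi_t\,dt$ and $F_-=\int_0^T(1-\phi_t)\,dt$. Thus $|\hat T-T|^p\le F_+^p+F_-^p$. Since $\int_T^t\phi\le t-T$,
$$F_+^p=\int_T^1p\Big(\int_T^t\phi\Big)^{p-1}\phi_t\,dt\le\int_T^1p(t-T)^{p-1}\phi_t\,dt.$$
The bound for $F_-$ is symmetric. The equality case follows by direct integration. ∎

For integrable functions $\alpha(\theta),\beta(\theta)\ge0$ and an observation $O$, put
$$A_O=E[\alpha|O],\qquad B_O=E[\beta|O],\qquad\mathcal H(O)=E\frac{A_OB_O}{A_O+B_O}=E\alpha-E\frac{A_O^2}{A_O+B_O}.$$

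**Lemma 9.** *If $\hat W$ is $n$-admissible, then $\mathcal H(Z^n)\le\mathcal H(\hat W)$.*

*Proof.* The function $AB/(A+B)$ is homogeneous and 1-Lipschitz in each variable. By truncation and scaling, we may therefore assume that $\alpha+\beta\le1$. We may also assume that $E(\alpha+\beta)>0$.

Let $\tau=E\alpha/E(\alpha+\beta)$. For $0<\epsilon<1$, define a feature pair by
$$\Pr(U=1,V=\pm1\mid\theta)=\tfrac12\big[\alpha+\beta\pm\epsilon(\alpha-\tau(\alpha+\beta))\big],$$
with $U=V=0$ otherwise. Given $U=1$, the sign $V$ is uniform. Hence
$$I(V;O|U)=E\Big[(A_O+B_O)\,\kappa\Big(\epsilon\Big(\frac{A_O}{A_O+B_O}-\tau\Big)\Big)\Big],$$
where
$$\kappa(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]=z^2/2+O(z^4).$$
It follows that
$$\lim_{\epsilon\to0}\frac{2I(V;O|U)}{\epsilon^2}=E\frac{A_O^2}{A_O+B_O}-\tau E\alpha=(1-\tau)E\alpha-\mathcal H(O).$$
Apply (3) and let $\epsilon\to0$. ∎

**Lower bound.** A rule based on $Z^n$ induces a test channel with the same risk. This channel is admissible by the conditional data-processing inequality.

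**Upper bound.** Let $\hat W$ be admissible. Fix $(x,y)$, and write $T=W(y|x)$. Let $w=1$ for the $\mathcal X'$ criterion and $w=p(x|\theta)$ for the average criterion. In the latter case $Ew<\infty$ for almost every $x$. For $t\in[0,1]$, set
$$\alpha_t=wp|t-T|^{p-1}1\{t<T\},\qquad\beta_t=wp|t-T|^{p-1}1\{t>T\}.$$
From the samples, form $\phi_t=1\{A_{t,Z^n}>B_{t,Z^n}\}$ and $\hat T=\int_0^1\phi_t\,dt$. This rule is jointly measurable, because the conditional expectations are integrals against one regular conditional law of $\theta$.

We use Lemma 8, Lemma 9 and the inequalities $\frac12\min(A,B)\le\frac{AB}{A+B}\le\min(A,B)$:
$$\begin{aligned}
E\,w|\hat T-T|^p&\le\int_0^1E\min(A_{t,Z^n},B_{t,Z^n})\,dt\\
&\le2\int_0^1\mathcal H_t(Z^n)\,dt\le2\int_0^1\mathcal H_t(\hat W)\,dt\\
&\le2\int_0^1E\big[\alpha_t1\{t\ge\hat W(y|x)\}+\beta_t1\{t<\hat W(y|x)\}\big]dt\\
&=2E\,w|\hat W(y|x)-T|^p.
\end{aligned}$$
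Sum over $y$, and then integrate or take the supremum over $x$. This gives $L_p(n)\le2^{1/p}D_p(n)$.

For $p=2$, take instead $\alpha=wT$ and $\beta=w(1-T)$. Among estimates based on $O$, the minimum of $E\,w(T-\hat T)^2$ is attained by $A_O/(A_O+B_O)$, and it equals $E[wT^2]-E\alpha+\mathcal H(O)$. Lemma 9 then gives $L_2(n)\le D_2(n)$.

Every feature used above depends on $\theta$ only through $T$ and $w$, which proves the last assertion of the theorem. ∎

## Appendix B: Proof of Theorem 2

It suffices to verify (6) on a dense class of statistics.

**Lemma 10.** *Suppose that, under each $\theta$, the law of $O'$ has a square-integrable density with respect to a probability measure $Q$. Let $\mathcal C$ be a vector space of pairs $(g(O'),f(O))$ satisfying (6), whose first components are dense in $L_4(Q)$. Then $O\succeq O'$.*

*Proof.* By Cauchy–Schwarz, $(E_\theta g^2)^{1/2}\le C_\theta\|g\|_{L_4(Q)}$. Fix a sequence in $\mathcal C$ whose first components are dense. Given a bounded $g$, let $(g_k,f_k)$ be the first pair in the sequence with $\|g_k-g\|_{L_4(Q)}\le2^{-k}$.

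Applying (6) to differences shows that $\sum_k(E_\theta(f_{k+1}-f_k)^2)^{1/2}<\infty$ for every $\theta$. Thus $f_k$ converges almost surely and in mean square under every $\theta$. Let $f$ be the pointwise limit where it exists, and zero elsewhere. This definition does not involve $\theta$, and (6) passes to the limit.

Applying (6) to linear combinations of the approximating pairs proves linearity. For a jointly measurable family of statistics, the selected indices are measurable in the family parameter by Fubini's theorem. The limits are therefore jointly measurable. ∎

We also use a consequence of the Schur product theorem. Let $\circ$ denote the entrywise product of matrices, and let $\le$ denote the positive semidefinite order. Then
$$0\le\Sigma_k\le\Sigma_k'\quad(1\le k\le\ell)\qquad\Longrightarrow\qquad\Sigma_1\circ\dots\circ\Sigma_\ell\le\Sigma_1'\circ\dots\circ\Sigma_\ell'.\tag{9}$$
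This follows by replacing one factor at a time.

For $u\in H$, write $G_s(u)=\sum_j\langle u,e_j\rangle(G_s)_j$. Under each $\theta$ the series converges almost surely. Its sum is Gaussian, with mean $\langle u,r_\theta\rangle=E_\theta u(Z)$ and variance $\|u\|^2/s$.

**The Gaussian observation dominates the samples.** Let $\xi^{(1)},\dots,\xi^{(n)}$ be auxiliary independent standard Gaussian sequences, with average $\bar\xi$. Given $\theta$, the sequences
$$G^{(k)}=G_{n/a}+\sqrt a\,(\xi^{(k)}-\bar\xi)$$
are independent copies of $G_{1/a}$.

For a bounded function $g$ of one sample, define
$$T_kg=\int g\,dP_0+G^{(k)}(\Pi g).$$
Since $r_\theta-1\in H$, its mean is $\int g\,dP_0+\langle g,r_\theta-1\rangle=E_\theta g$. Its variance is $a\|\Pi g\|^2\le\operatorname{Var}_\theta g$. The map $T_k$ is linear, so for any finite list $(g_i)$,
$$\big(E_\theta[T_kg_i\,T_kg_j]\big)_{ij}\le\big(E_\theta[g_ig_j]\big)_{ij}.\tag{10}$$

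Now pair the finite sums
$$g=\sum_ic_i\prod_{k=1}^ng_{ik}(Z_k),\qquad f=\sum_ic_i\prod_{k=1}^nT_kg_{ik}.$$
Their means agree by independence. Their second moments are quadratic forms in $c$, whose matrices are entrywise products of the Gram matrices in (10). Hence (9) gives (6).

Such sums $g$ are dense in $L_4(P_0^n)$, and $\prod_kr_\theta(z_k)\in L_2(P_0^n)$. Lemma 10 gives $G_{n/a}\succeq Z^n$.

**The samples dominate the Gaussian observation.** Put $s=\lambda/b$. For $u$ in the finite linear span of the $e_j$, define
$$g_u=\exp\Big(G_s(u)-\frac{\|u\|^2}{2s}\Big),\qquad f_u=\prod_{i=1}^N\Big(1+\frac{u(Z_i)}\lambda\Big).$$
For integrable $F$ we have $E_\theta\prod_{i\le N}F(Z_i)=\exp(\lambda(E_\theta F-1))$. Together with the Gaussian moment generating function, this gives
$$E_\theta f_u=E_\theta g_u=e^{E_\theta u},$$
$$E_\theta[f_uf_v]=e^{E_\theta u+E_\theta v}\,e^{E_\theta[uv]/\lambda},\qquad E_\theta[g_ug_v]=e^{E_\theta u+E_\theta v}\,e^{\langle u,v\rangle/s}.$$

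For a finite list $(u_i)$, let $\Sigma_{ij}=E_\theta[u_iu_j]/\lambda$ and $\Sigma'_{ij}=\langle u_i,u_j\rangle/s$. Condition (5) gives $0\le\Sigma\le\Sigma'$. Applying (9) to each term of the exponential series, we obtain
$$(e^{\Sigma_{ij}})_{ij}\le(e^{\Sigma'_{ij}})_{ij}.$$
Evaluate both quadratic forms at the vector $(c_ie^{E_\theta u_i})_i$. This shows that $g=\sum_ic_ig_{u_i}$ and $f=\sum_ic_if_{u_i}$ satisfy (6).

Let $Q$ be the law of the pure noise $(\xi_j/\sqrt s)_j$. By the Cameron–Martin formula, the density of $G_s$ with respect to $Q$ has second moment $\exp(s\|r_\theta-1\|^2)<\infty$.

It remains to check that the $g_u$ span a dense subspace of $L_4(Q)$. Suppose $F\in L_{4/3}(Q)$ annihilates all of them. Then its conditional expectation given finitely many coordinates defines a signed measure with vanishing Laplace transform, and so is zero. Martingale convergence gives $F=0$. Lemma 10 now gives $Z^N\succeq G_{\lambda/b}$. ∎

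## Appendix C: Proof of Theorem 7

**Construction.** Let $\mathcal X=\{0,1,\dots,d\}$. Give the point $0$ probability $\pi_0$, and each other point probability $\pi_1/d$, where $\pi_0+\pi_1=1$. The parameter consists of a fair bit $J\in\{0,1\}$ and independent uniform signs $\sigma_i$. Set
$$m_\theta(0)=\delta J,\qquad m_\theta(i)=\gamma J\sigma_i,\qquad0<\delta,\gamma\le1/2.$$
Thus we may take $a=3/4$.

Let $(w_0,w_1)=(\pi_0,\pi_1)$ for the average criterion, and $(w_0,w_1)=(1,1)$ for the worst-case criterion. Choose the parameters so that
$$w_0(\delta/4)^p=4D^p,\qquad w_1(\gamma/2)^p=D^p/2,$$
and write $u=\pi_0\delta^2$ and $v=\pi_1\gamma^2$.

* For the average criterion, take $\gamma=1/2$ if $p<2$, and $\delta=1/2$ if $p>2$. For small $D$ this gives $u=\Theta(D^{\max(p,2)})$ and $v=\Theta(D^{\min(p,2)})$.
* For the worst-case criterion, take $\delta=1/2$, which fixes $D$ and $\gamma$, and let $\pi_0$ be small. Then $v=\Theta(1)$, and $u$ is as small as desired.

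Finally, take $d\ge\max\{v^2/u^2,\lceil6/v\rceil\}$.

**Condition (1) holds early.** The reproduction $\hat m(0)=\delta J$, $\hat m(i)=0$ has risk $2^{-1/p}D$. Hence $R_p(D)\le\log2$.

Let $n=\lceil6/v\rceil\le d$. The expected number of distinct nonzero points sampled is at least $d(1-e^{-n\pi_1/d})\ge n\pi_1/2$. Given $J=1$, each such point supplies at least $\kappa(\gamma)\ge\gamma^2/2$ nats about its own independent sign. Therefore
$$I(Z^n;\theta)\ge I(Z^n;\sigma|J)\ge nv/8>\log2.$$

**The sample complexity is $\Theta(1/u)$.** Let $Q_j$ be the law of $G_s$ given $J=j$. Its coordinates are independent, and
$$1+\chi^2(Q_1\|Q_0)=e^{su}\cosh(sv/d)^d\le\exp\big(su+s^2v^2/(2d)\big).$$
If $n\le1/(4u)$ and $s=n/a$, the exponent is at most $1/3+1/18<\log2$. The total variation distance between $Q_0$ and $Q_1$ is then at most $1/2$.

For each label $y$, the two possible values of $W(y|0)$ differ by $\delta/2$. Since $|z|^p+|\delta/2-z|^p\ge2(\delta/4)^p$, each label contributes at least $(\delta/4)^p/2$ to the expected loss at $x=0$. Thus $\mathcal G_p(s)^p\ge4D^p$, and Theorem 5 gives $L_p(n)^p\ge2D^p$.

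In the other direction, suppose $J$ is replaced in the reproduction above by a guess with error probability $P_e$. This adds at most $2^{p+3}D^pP_e$ to the $p$th power of the risk. Given $J$, the statistic $(n\pi_0)^{-1}\sum_kY_k1\{X_k=0\}$ has mean $\delta J$ and variance at most $1/(n\pi_0)$. By Chebyshev's inequality, $O(1/u)$ samples give $P_e\le2^{-p-5}$, which suffices.

**The companion problem.** Assume that $(1+\varepsilon)^p\le3/2$. At the points $i\ge1$, replace $m_\theta(i)$ by $\psi(m_\theta(i))$, where $\psi(z)=z+\varepsilon\max(z,0)$. The map $\psi$ is $(1+\varepsilon)$-Lipschitz, and its inverse is 1-Lipschitz. Applying these maps to reproductions, and clipping to $[-1,1]$, gives the stated inequalities for $\tilde R_p$.

In the companion problem, given $J$, the statistic $(n\pi_1)^{-1}\sum_kY_k1\{X_k\ne0\}$ has mean $\varepsilon\gamma J/2$ and variance at most $1/(n\pi_1)+4\gamma^2/d$. Thresholding at $\varepsilon\gamma/4$ gives
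$$P_e\le16\varepsilon^{-2}\Big(\frac1{nv}+\frac4d\Big).$$
After enlarging $d$, this is at most $2^{-p-5}$ for some $n=O(\varepsilon^{-2}/v)$. The $p$th power of the risk is then at most $\frac34D^p+\frac14D^p=D^p$. ∎

## Appendix D: Proof of Lemma 3

**Part 1.** For probability measures $P$ and $Q$,
$$\chi^2(P\|Q)=\sup_g\,\{2E_Pg-E_Qg^2-1\}.$$
The supremum may be taken over bounded $g$, or over all $g$ that are square-integrable under both measures. Averaging (6) over two priors therefore shows that their $\chi^2$-divergence through $O'$ is at most that through $O$.

Taylor's formula for $z\log z$ gives
$$D_{\mathrm{KL}}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,tQ+(1-t)P\big)\frac{dt}t.$$
The mixture in the integrand is induced by the same mixture of priors, so the relative entropies are ordered as well. Conditional mutual information is an average of such relative entropies.

**Part 2.** Let $g_t$ be the conditional probability, given $O'$, that $\hat W'(y|x)>t$. Let $f_t$ be the statistic supplied by (6). Since $0\le g_t\le1$,
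$$E_\theta f_t^2\le E_\theta g_t,\qquad E_\theta(1-f_t)^2\le E_\theta(1-g_t).$$
Define
$$\phi_t=\frac{f_t^2}{f_t^2+(1-f_t)^2},\qquad\hat W(y|x)=\int_0^1\phi_t\,dt.$$
The denominator is at least $1/2$. Hence $E_\theta\phi_t\le2E_\theta g_t$ and $E_\theta(1-\phi_t)\le2E_\theta(1-g_t)$. Applying the inequality of Lemma 8 to $\hat W$, and its equality case to $\hat W'$, proves the claim.

For $p=2$, apply (6) to $g=E[\hat W'(y|x)\mid O']$ and clip $f$ to $[0,1]$. Neither step increases the mean squared error.

**Part 3.** Let $g_i$ be the conditional probability of action $i$ given $O'$, and let $f_i$ be the corresponding statistic. By (6), the constant $1$ is mapped to $1$. Linearity gives $\sum_if_i=1$ almost surely, so $\sum_if_i^2\ge1/k$.

Choose action $i$ with probability $f_i^2/\sum_jf_j^2$. Under each $\theta$, its overall probability is at most $kE_\theta f_i^2\le kE_\theta g_i$. ∎
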